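# A Short Proof of the Optimal Bounds for Unitary Channel Testing Under Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box implements a known unitary together with depolarizing noise of unknown strength. Ghosh, Jackson and Datta showed that $\Theta(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$ queries are necessary and sufficient to decide whether its diamond distance from the unitary is at most $\varepsilon_1$ or at least $\varepsilon_2$. We give a short, elementary proof. It rests on one identity: the box is a mixture of two fixed channels, and the mixing probability is exactly half the distance being tested. The lower bound then takes one application of the Cauchy–Schwarz inequality, and the upper bound takes Markov's inequality. The constants are explicit, the dependence on the error probability is retained, and the lower bound holds even for testers with quantum memory.

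---

Fault-tolerance thresholds are stated in the diamond distance, and certifying a gate in that distance is usually expensive. In dimension $d$, testing a channel against a target unitary takes $\Theta(d/\varepsilon)$ queries [1]. It still takes $\Theta(\sqrt d/\varepsilon)$ when the error is promised to be coherent [2].

Ghosh, Jackson and Datta [3] showed that the dimension drops out when the error is promised to be depolarizing. They compute the diamond distance by semidefinite programming, track the relative entropy along an adaptive measurement record, and analyze their tolerant tester with binomial tail bounds.

Their result can also be assembled from the theory of channel discrimination. Teleportation reduces adaptive discrimination of two depolarizing channels to discrimination of their Choi states, and hence of two coins [4–6]. One then adds the diamond-distance formula, the Hellinger characterization of sample complexity (see [7]), and a monotonicity argument to pass from two points to two intervals.

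In this Letter, we prove all three theorems of Ref. [3] without these tools. A single convex decomposition both evaluates the diamond distance and disposes of adaptivity. Each bound is then a computation of a few lines. Table I compares the three routes. Apart from elementary inequalities, the only outside result we use is Choi's criterion for complete positivity.

| Step | Ref. [3] | Via Refs. [4–7] | This Letter |
|---|---|---|---|
| Diamond distance | Semidefinite program | Formula for Pauli channels | Eq. (2) |
| Adaptivity and ancillas | Chain rule, log-sum inequality | Teleportation simulation | Eq. (2) again |
| Lower bound | Data processing, comparison of divergences | Helstrom and Hellinger bounds | Cauchy–Schwarz |
| Upper bound | Tail monotonicity, Chernoff–Hoeffding, relative-entropy estimate | Tail monotonicity, Hellinger bound | Markov |

**Table I.** What each proof of the tolerant bound uses.

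The individual ideas are not new. Simulating a channel by a parameter-dependent mixture of fixed channels is a standard method in quantum metrology [8–10], and the log-sum step of Ref. [3] also compares a query with a coin. Our evaluation of the distance follows the usual argument for stochastic channels [11, 12]. The Cauchy–Schwarz step is that of Hammersley, Chapman and Robbins [13], and the exponential-moment method is that of Chernoff [14]. The experiment we run is the one used in Refs. [2, 3, 15]. Our contribution is a choice of mixture and threshold for which these steps give the theorem directly.

*Preliminaries*: Throughout, $d\ge2$. For a unitary $U$ on $\mathbb C^d$ and $\lambda\in[0,1]$, write

$$
\mathcal N_U(X)=UXU^\dagger,\qquad 
\mathcal N_\lambda(X)=(1-\lambda)X+\lambda\operatorname{Tr}(X)\frac{\mathbb I}{d}. \tag{1}
$$

The diamond distance $d_\diamond(\mathcal A,\mathcal B)$ is the supremum of $\|(\mathrm{id}\otimes(\mathcal A-\mathcal B))(\rho)\|_1$ over joint states $\rho$ of an ancilla and the input.

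Let $\Phi$ be the projector onto $d^{-1/2}\sum_i|i\rangle|i\rangle$. Choi's criterion [16] states that a linear map $\mathcal A$ on $d\times d$ matrices is completely positive if and only if $(\mathrm{id}\otimes\mathcal A)(\Phi)\ge0$.

*The problem*: The black box is $\mathcal N_{U_*}=\mathcal N_U\circ\mathcal N_\lambda$, with $U$ known and $\lambda$ unknown. Put $\eta=d_\diamond(\mathcal N_{U_*},\mathcal N_U)$.

**Problem 1.** *Given $0\le\varepsilon_1<\varepsilon_2<1$ and $\delta\in(0,1/2)$, decide between $H_0:\eta\le\varepsilon_1$ and $H_1:\eta\ge\varepsilon_2$, with error probability at most $\delta$ under each. There are two cases.*

- **P1.1** *Standard testing: $\varepsilon_1=0$ and $\varepsilon_2=\varepsilon$.*
- **P1.2** *Tolerant testing: $\varepsilon_1>0$.*

Lemma 1 in Appendix A gives a channel $\mathcal M$, independent of $\lambda$, such that

$$
\mathcal N_{U_*}=\Big(1-\frac\eta2\Big)\mathcal N_U+\frac\eta2\,\mathcal N_U\circ\mathcal M,
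\qquad \eta=2\lambda\Big(1-\frac1{d^2}\Big). \tag{2}
$$

In particular, every $\eta\in[0,1]$ occurs for some $\lambda$.

*Access Models*: For lower bounds we allow any *coherent tester*. It prepares a state of the input and an arbitrary memory, makes $N$ queries separated by arbitrary channels independent of $\lambda$, and ends with a two-outcome measurement. The memory can hold ancillas and earlier outcomes. This model therefore contains the full-access model of Ref. [3], which is adaptive and ancilla-assisted but measures after every query.

For upper bounds we use independent, ancilla-free *trials of depth $m$*. A trial prepares $|0\rangle$, applies the box $m$ times, and measures $\{\Pi,\mathbb I-\Pi\}$, where $\Pi$ projects onto $U^m|0\rangle$. Call the second outcome a *click*.

By Eq. (1) and induction on $m$, the measured state is $(1-\lambda)^m\Pi+(1-(1-\lambda)^m)\mathbb I/d$. Together with Eq. (2), this gives the click probability

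$$
q_m=\Big(1-\frac1d\Big)\big(1-(1-\lambda)^m\big),\qquad 
q_1=\gamma\eta,\quad \gamma:=\frac{d}{2(d+1)}\ge\frac13. \tag{3}
$$

All three theorems use the following non-adaptive tester, which makes $N=mL$ queries.

> **Algorithm 1** (depth $m$, number of trials $L$, threshold $t$).
> 1. Run $L$ trials of depth $m$, and let $S$ be the number of clicks.
> 2. Return $H_1$ if $S>t$, and $H_0$ otherwise.

*Results*: Define

$$
K=\frac{\varepsilon_2}{(\varepsilon_2-\varepsilon_1)^2},\qquad 
h(\delta)=\ln\Big(1+\frac{(1-2\delta)^2}{\delta}\Big).
$$

The function $h$ is positive on $(0,1/2)$, so the bounds below match for every fixed $\delta$. Since $h(\delta)=\Theta(\ln(1/\delta))$ on $(0,1/3]$, they also match uniformly in $\delta$ on that range.

**Theorem 1 (Standard testing).** *Algorithm 1 with $m=1$ and $t=0$ solves P1.1 with $\lceil(3/\varepsilon)\ln(1/\delta)\rceil$ queries, and never errs under $H_0$. Every coherent tester for P1.1 needs at least $h(\delta)/\varepsilon$ queries.*

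*Proof.* Under $H_0$ there are no clicks. Under $H_1$, Eq. (3) gives $q_1\ge\varepsilon/3$, so the probability of no click is at most $e^{-N\varepsilon/3}\le\delta$. The lower bound is Lemma 3 in Appendix C, with $K=1/\varepsilon$. ∎

**Theorem 2 (Sequential standard testing).** *For every $m\ge1$, Algorithm 1 with $t=0$ and*

$$
L=\Big\lceil\Big(2+\frac3{m\varepsilon}\Big)\ln\frac1\delta\Big\rceil
$$

*solves P1.1, and never errs under $H_0$.*

*Proof.* Under $H_0$ there are no clicks. Under $H_1$, insert $(1-\lambda)^m\le e^{-m\lambda}\le1/(1+m\lambda)$ into Eq. (3) to get

$$
\frac1{q_m}\le\frac d{d-1}+\frac1{mq_1}\le2+\frac3{m\varepsilon}.
$$

The probability of no click is therefore at most $e^{-Lq_m}\le\delta$. ∎

These parameters satisfy $L=\Omega(\ln(1/\delta))$ and $mL>(2/\varepsilon)\ln(1/\delta)$, as in the statement of Ref. [3]. Every depth $m\le\lceil1/\varepsilon\rceil$ gives $mL=O(\ln(1/\delta)/\varepsilon)$. At the largest of these depths, $\lceil5\ln(1/\delta)\rceil$ trials suffice.

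**Theorem 3 (Tolerant testing).** *Algorithm 1 solves P1.2 with*

$$
m=1,\qquad L=N=\lceil24K\ln(1/\delta)\rceil,\qquad 
t=N\gamma\,\frac{\varepsilon_2-\varepsilon_1}{\ln(\varepsilon_2/\varepsilon_1)}.
$$

*Every coherent tester for P1.2 needs at least $Kh(\delta)$ queries.*

*Proof.* Put $a=\sqrt{\gamma\varepsilon_1}$ and $b=\sqrt{\gamma\varepsilon_2}$. By Eq. (3), the hypotheses read $q_1\le a^2$ and $q_1\ge b^2$. Lemma 2 in Appendix B bounds both error probabilities by $e^{-N(b-a)^2/2}$. This is at most $\delta$, because

$$
(b-a)^2\ge\frac{(b^2-a^2)^2}{4b^2}=\frac{\gamma}{4K}\ge\frac1{12K}.
$$

The lower bound is Lemma 3 in Appendix C. ∎

*Conclusion and Discussion*: A query can be simulated with a coin of bias $\eta/2$, and it can be used to toss a coin of bias $\gamma\eta\ge\eta/3$. This explains why the dimension, ancillas, adaptivity and quantum memory affect the query complexity only by constant factors.

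The shorter argument loses nothing in the lower bound. The proof in Ref. [3] yields $N>(3/2-\varepsilon_2)Kg(\delta)$, where $g(\delta)=(1-2\delta)\ln\frac{1-\delta}{\delta}$. Lemma 3 yields $N\ge(2-\varepsilon_2)Kh(\delta)$. Moreover $h\ge g$, by the concavity bound $\ln(1+\theta y)\ge\theta\ln(1+y)$ with $\theta=1-2\delta$ and $y=\theta/\delta$.

Lemma 3 also applies to the sequential tester of Theorem 2, which for $m>1$ lies outside the full-access model. This extension to coherent testers is implicit in Refs. [4–6]; here it needs no additional argument.

## Appendix A: Mixture Lemma

**Lemma 1.** *The map $\mathcal M(X)=\big(d\operatorname{Tr}(X)\,\mathbb I-X\big)/(d^2-1)$ is a channel, and Eq. (2) holds.*

*Proof.* The map preserves the trace, and

$$
(\mathrm{id}\otimes\mathcal M)(\Phi)=\frac{\mathbb I\otimes\mathbb I-\Phi}{d^2-1}
$$

is a state orthogonal to $\Phi$. Its positivity makes $\mathcal M$ a channel, by Choi's criterion. Its orthogonality to $\Phi$ gives $d_\diamond(\mathcal M,\mathrm{id})=2$, since two states differ by at most $2$ in trace norm and orthogonal states differ by exactly $2$.

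With $x=\lambda(1-1/d^2)$, Eq. (1) reads $\mathcal N_\lambda=(1-x)\,\mathrm{id}+x\mathcal M$. Unitary invariance and homogeneity of the trace norm give $\eta=d_\diamond(\mathcal N_\lambda,\mathrm{id})=x\,d_\diamond(\mathcal M,\mathrm{id})=2x$. Composing with $\mathcal N_U$ gives Eq. (2). ∎

## Appendix B: Upper Bound

**Lemma 2.** *Let $0<a<b$, $S\sim\mathrm{Binomial}(N,p)$, and $t=N(b^2-a^2)/(2\ln(b/a))$. Then $e^{-N(b-a)^2/2}$ bounds $\Pr(S>t)$ when $p\le a^2$, and bounds $\Pr(S\le t)$ when $p\ge b^2$.*

*Proof.* For every $z>0$ we have $\mathbb E z^S=(1+p(z-1))^N\le e^{Np(z-1)}$. Also $(b/a)^t=e^{N(b^2-a^2)/2}$. Markov's inequality gives, for $p\le a^2$ and $p\ge b^2$ respectively,

$$
\begin{aligned}
\Pr(S>t)&\le\mathbb E\,(b/a)^{S-t}\le \exp\!\big(N\big[ab-a^2-\tfrac12(b^2-a^2)\big]\big),\\
\Pr(S\le t)&\le\mathbb E\,(a/b)^{S-t}\le \exp\!\big(N\big[ab-b^2+\tfrac12(b^2-a^2)\big]\big).
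\end{aligned}
$$

Both square brackets equal $-(b-a)^2/2$. ∎

## Appendix C: Lower Bound

**Lemma 3.** *Every coherent tester that solves Problem 1 with $N$ queries satisfies $N\ge(2-\varepsilon_2)Kh(\delta)\ge Kh(\delta)$.*

*Proof.* For $s\in\{0,1\}^N$, run the tester with its $j$th query answered by $\mathcal N_U$ if $s_j=0$, and by $\mathcal N_U\circ\mathcal M$ if $s_j=1$. Let $f(s)$ be the probability that it returns $H_0$. Both maps are fixed channels, so $f(s)$ lies in $[0,1]$ and does not depend on $\lambda$.

The output probability is linear in the map used at each query. By Eq. (2), the tester run on the box with $\eta=\varepsilon_i$ therefore returns $H_0$ with probability $\sum_s f(s)P_i(s)$, where $P_i$ is the law of $N$ independent bits of mean $x_i=\varepsilon_i/2$.

Correctness requires $\sum fP_1\ge1-\delta$ and $\sum fP_2\le\delta$. Since $P_2>0$ and $f^2\le f$, the Cauchy–Schwarz inequality gives

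$$
(1-2\delta)^2\le\Big(\sum f\,(P_1-P_2)\Big)^2
\le\Big(\sum f^2P_2\Big)\sum\frac{(P_1-P_2)^2}{P_2}
\le\delta\Big(\sum\frac{P_1^2}{P_2}-1\Big).
$$

The last sum factorizes over the $N$ bits, so

$$
e^{h(\delta)}\le\Big(\frac{x_1^2}{x_2}+\frac{(1-x_1)^2}{1-x_2}\Big)^N
=\Big(1+\frac{(\varepsilon_2-\varepsilon_1)^2}{\varepsilon_2(2-\varepsilon_2)}\Big)^N
\le\exp\frac{N}{(2-\varepsilon_2)K}.
$$

Taking logarithms proves the claim. ∎
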